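\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,hyperref}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for RLC Circuits based Distributed Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the distributed mirror descent method that Yu and A\c{c}\i kme\c{s}e derived from RLC circuits. We observe that each iteration is an ordinary mirror descent step on a function that contains both the duality gap and the next magnetic energy of the circuit. The dissipation of energy is then the classical one-step inequality of mirror descent, which we prove from the definitions. This gives a short proof of all three of their convergence theorems, for noiseless gradients, noisy gradients and composite objectives, with the same step sizes and constants.
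\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, mirror descent, augmented Lagrangian
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} distributed optimization, the nodes of a graph minimize the sum of their private convex costs while exchanging data only with their neighbors. Mirror descent \cite{nemirovsky1983,beck2003} lets them adapt their local steps to the geometry of the constraint set. By discretizing an RLC circuit, Yu and A\c{c}\i kme\c{s}e \cite{yu2020} obtained a method of this kind that matches the \(\mathcal{O}(1/k)\) rate of mirror-prox \cite{nemirovski2004} with one gradient per iteration instead of two. They also proved bounds for noisy gradients and for composite objectives.

Their method is a linearized augmented Lagrangian method, and the known analyses of this family differ mainly in their treatment of the multiplier; see Tab.~\ref{tab: comparison}. The proof in \cite{yu2020} estimates the primal and dual energies separately, using an optimality condition and two three-point identities. It then adds five relations so that their cross terms cancel, and redoes the primal estimate with subgradients for composite objectives. Xu \cite{xu2017} and Sabach and Teboulle \cite{sabach2022} also combine a primal estimate with a multiplier identity, for quadratic proximal terms. Malitsky \cite{malitsky2017} eliminates the multiplier and tracks a penalty function with growing weight. Lu and Yang \cite{lu2023} give a four-line proof for iterations that can be rewritten as proximal point steps in a fixed quadratic primal-dual metric, but their framework has no mirror maps, varying step sizes or stochastic noise. Mirror maps are covered by Bregman primal-dual methods \cite{chambolle2016,silveti2021,jiang2022}, whose proximal point interpretation requires constructing a joint kernel and verifying its convexity \cite{jiang2022}.

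Each of these routes adds a primal-dual or penalty analysis to that of the underlying gradient step. We therefore ask:

\emph{Does the one-step inequality of ordinary mirror descent already prove the theorems of \cite{yu2020}?}

It does, if it is applied to the right function.
\begin{enumerate}
\item We regard the next magnetic energy as a function of the primal point that is about to be chosen, and include it in the objective. A solution leaves the multiplier unchanged, so this one function gives the old energy at the solution and the new energy at the new iterate. No separate dual estimate is needed, and there are no cross terms to cancel between estimates.
\item We deduce Theorems 1--3 of \cite{yu2020} at full strength, using the same function for all three. The argument is self-contained, and needs neither a subdifferential optimality theorem nor the three-point identity.
\end{enumerate}
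Our contribution is this reduction; its ingredients are classical and are credited where they appear. The closest earlier argument is that of \cite[Lem.~4.1 and 5.3]{sabach2022}. It treats the primal update as a proximal gradient step on the augmented Lagrangian, as we do, and then accounts for the multiplier in a second lemma.

We prove the mirror descent inequality in \S\ref{sec: preliminaries} and recall the algorithm in \S\ref{sec: method}. The reduction and the first two theorems occupy \S\ref{sec: convergence}, the third theorem is in \S\ref{sec: composite}, and \S\ref{sec: conclusion} concludes.

\begin{table*}[t]
\caption{Convergence analyses of linearized augmented Lagrangian and related primal-dual methods.}
\label{tab: comparison}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Analysis & Proximal term & Stochastic noise & Treatment of the multiplier\\
\hline\hline
\cite{xu2017,sabach2022} & quadratic & no & separate identity, added to a primal estimate\\
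\cite{malitsky2017} & quadratic & no & replaced by a growing penalty\\
\cite{lu2023} & quadratic & no & joint primal-dual metric\\
\cite{jiang2022} & Bregman & no & joint primal-dual kernel\\
\cite{yu2020} & Bregman & yes & separate identity, added to four inequalities\\
This work & Bregman & yes & part of the objective of one mirror descent step\\
\hline
\end{tabular}
\end{table*}

\section{Preliminaries}\label{sec: preliminaries}
We write \(\langle\cdot,\cdot\rangle\) and \(\norm{\cdot}\) for the Euclidean inner product and norm, \(\otimes\) for the Kronecker product and \(\mathbb{E}\) for expectation. Square roots of vectors and inequalities between vectors are taken entry by entry.

\subsection{Graph theory}
Orient the edges of an undirected graph \(\mathcal{G}=(\mathcal{V},\mathcal{E})\) arbitrarily, and let \(E\) be its \(|\mathcal{V}|\times|\mathcal{E}|\) incidence matrix. For edge weights \(l,s\in\mathbb{R}^{|\mathcal{E}|}\) with \(l>0\), put
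\[
E_l=(E\diag(\sqrt{l}))\otimes I_n,\quad L_s=(E\diag(s)E^\top)\otimes I_n.
\]
Then \(L_l=E_lE_l^\top\) and, for \(x=(x_i)_{i\in\mathcal{V}}\) with \(x_i\in\mathbb{R}^n\),
\begin{equation}\label{eqn: Laplacian}
\textstyle\langle L_sx,x\rangle=\sum_{\{ij\}\in\mathcal{E}}s_{\{ij\}}\norm{x_i-x_j}^2.
\end{equation}
This form is non-negative if \(s\geq0\), and vanishes if \(E_l^\top x=0\).

\subsection{Convex analysis}
For a differentiable function \(\phi\) on a convex set \(X\), let
\[
B_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle.
\]
This Bregman divergence is linear in \(\phi\), and non-negative when \(\phi\) is convex. We call \(\psi\) \(1\)-strongly convex if \(\psi-\frac12\norm{\cdot}^2\) is convex, and a convex function \(H\) \(\kappa\)-smooth if \(\frac\kappa2\norm{\cdot}^2-H\) is convex. For such differentiable functions, therefore,
\begin{equation}\label{eqn: bounds}
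\begin{aligned}
B_\psi(x,y)&\geq\tfrac12\norm{x-y}^2,\\
0\leq B_H(x,y)&\leq\tfrac\kappa2\norm{x-y}^2.
\end{aligned}
\end{equation}

Our only tool is the one-step inequality of mirror descent. It is due in essence to \cite{chen1993,tseng2008} and, with noise, to \cite{lan2012}; the use of \(B_\psi-B_H\) in the proof follows \cite{zhou2015}.

\begin{lemma}[Mirror descent step]\label{lem: step}
On a convex set \(X\), let \(\psi\) be differentiable and \(1\)-strongly convex, \(H\) be differentiable, convex and \(\kappa\)-smooth, and \(q\) be proper and convex. Let \(y\in X\) and
\[
y^+=\underset{x\in X}{\argmin}\ \langle\nabla H(y)+\xi,x\rangle+q(x)+B_\psi(x,y).
\]
If either \(\kappa\leq1\) and \(\xi=0\), or \(\kappa\leq\frac12\), then for every \(z\in X\) with \(q(z)<\infty\),
\begin{equation}\label{eqn: step}
\begin{aligned}
&(H+q)(y^+)+B_\psi(z,y^+)\\
&\quad\leq(H+q)(z)+B_\psi(z,y)+\langle\xi,z-y\rangle+\norm{\xi}^2.
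\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Since \(H-B_H(\cdot,y)\) is the tangent of \(H\) at \(y\), the point \(y^+\) minimizes \(M=H+q+R\), where
\[
R(x)=B_\psi(x,y)-B_H(x,y)+\langle\xi,x-y\rangle.
\]
The function \(c=M-B_\psi(\cdot,y^+)\) is \(q\) plus an affine function, so it is convex. For \(x_t=y^++t(z-y^+)\) with \(0<t\leq1\),
\[
0\leq M(x_t)-M(y^+)\leq t\big(c(z)-c(y^+)\big)+B_\psi(x_t,y^+).
\]
The last term is \(o(t)\) as \(t\to0\), so \(c(y^+)\leq c(z)\), that is,
\[
M(y^+)+B_\psi(z,y^+)\leq M(z).
\]
This implies \eqref{eqn: step}, because \eqref{eqn: bounds} gives, with \(d=y^+-y\),
\begin{align*}
R(z)&\leq B_\psi(z,y)+\langle\xi,z-y\rangle,\\
R(y^+)&\geq\tfrac{1-\kappa}{2}\norm{d}^2+\langle\xi,d\rangle\geq-\norm{\xi}^2.
\end{align*}
The final inequality is immediate in the first case, and follows from \(\norm{\frac12d+\xi}^2\geq0\) in the second.
\end{proof}

\section{Method}\label{sec: method}
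Each node \(i\) holds a cost \(f_i\) on a common set \(X_0\subseteq\mathbb{R}^n\), and each edge carries an inductor weight \(l_{\{ij\}}\) and a resistor weight \(r_{\{ij\}}\). With \(X=X_0^{|\mathcal{V}|}\) and \(f(x)=\sum_if_i(x_i)\), the problem is
\begin{equation}\label{opt: dist}
\underset{x\in X}{\mbox{minimize}}\ \ f(x)\quad\mbox{subject to}\ \ E_l^\top x=0.
\end{equation}
Fix a mirror map \(\psi(x)=\sum_i\psi_0(x_i)\), a starting point \((x^1,u^1)\in X\times\mathbb{R}^{|\mathcal{E}|n}\) and step sizes \(\alpha^k>0\). The algorithm of \cite{yu2020}, with gradient noise \(\eta^k\), is
\begin{equation}\label{alg: RLC}\tag{RLC}
\begin{aligned}
w^k&=L_rx^k+E_lu^k+\nabla f(x^k)+\eta^k,\\
x^{k+1}&=\underset{x\in X}{\argmin}\ \alpha^k\langle w^k,x\rangle+B_\psi(x,x^k),\\
u^{k+1}&=u^k+\alpha^kE_l^\top x^{k+1}.
\end{aligned}
\end{equation}
In the circuit, \(x\) collects the node potentials and \(u\) the scaled inductor currents. The output after \(K\) iterations is
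\[
\textstyle\overline{x}^K=\frac{1}{S_K}\sum_{k=1}^K\alpha^kx^{k+1},\quad\mbox{where}\quad S_K=\sum_{k=1}^K\alpha^k.
\]

\section{Convergence}\label{sec: convergence}
Let \(\ell(x,u)=f(x)+\langle E_lu,x\rangle\) be the Lagrangian of \eqref{opt: dist}. We work under the hypotheses of \cite{yu2020}.

\begin{assumption}\label{asp: basic}
\begin{enumerate}
\item The graph \(\mathcal{G}\) is connected and \(l,r>0\). We write \(\gamma=\max_{e\in\mathcal{E}}l_e/r_e\), and \(\lambda\) for the largest eigenvalue of \(L_r\).
\item The set \(X_0\) is closed and convex. On it, \(\psi_0\) and all \(f_i\) are continuously differentiable, \(\psi_0\) is \(1\)-strongly convex, and each \(f_i\) is convex and \(\beta\)-smooth.
\item There is a pair \((x^\star,u^\star)\) such that \(E_l^\top x^\star=0\) and \(x^\star\) minimizes \(\ell(\cdot,u^\star)\) over \(X\).
\end{enumerate}
\end{assumption}

In \cite{yu2020}, item 3 is stated as a KKT condition, which implies our version; see Remark~\ref{rem: KKT}. The duality gap and the energy are
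\begin{align*}
\Delta(x)&=\ell(x,u^\star)-\ell(x^\star,u^\star),\\
V(x,u)&=B_\psi(x^\star,x)+\tfrac12\norm{u-u^\star}^2.
\end{align*}
Both are non-negative, and \(\Delta\) is convex. The two terms of \(V\) are the electric and the magnetic energy. We abbreviate \(V^k=V(x^k,u^k)\). The next lemma is the reduction.

\begin{lemma}\label{lem: energy}
Let Assumption~\ref{asp: basic} hold and \(\alpha=\alpha^k\leq\frac1\gamma\). If either \(\alpha\leq\frac1{\beta+\lambda}\) and \(\eta^k=0\), or \(\alpha\leq\frac1{2(\beta+\lambda)}\), then \eqref{alg: RLC} satisfies
\begin{equation}\label{eqn: energy}
\begin{aligned}
&\alpha\Delta(x^{k+1})+V^{k+1}\\
&\quad\leq V^k+\alpha\langle\eta^k,x^\star-x^k\rangle+\alpha^2\norm{\eta^k}^2.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Consider the function
\begin{equation}\label{eqn: H}
\begin{aligned}
H(x)={}&\alpha\Delta(x)+\tfrac12\norm{u^k+\alpha E_l^\top x-u^\star}^2\\
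&+\tfrac\alpha2\langle L_{r-\alpha l}\,x,x\rangle.
\end{aligned}
\end{equation}
Since \(E_l^\top x^\star=0\) and \(r-\alpha l\geq0\), by \eqref{eqn: Laplacian} we have
\begin{equation}\label{eqn: values}
\begin{aligned}
H(x^\star)&=\tfrac12\norm{u^k-u^\star}^2,\\
H(x^{k+1})&\geq\alpha\Delta(x^{k+1})+\tfrac12\norm{u^{k+1}-u^\star}^2.
\end{aligned}
\end{equation}
Expanding the square in \eqref{eqn: H} gives
\begin{equation}\label{eqn: expanded}
H(x)=\alpha\big(\ell(x,u^k)+\tfrac12\langle L_rx,x\rangle\big)+\mbox{constant}.
\end{equation}
So \(H\) is convex and \(\alpha(\beta+\lambda)\)-smooth, and \(\nabla H(x^k)+\alpha\eta^k=\alpha w^k\). Thus Lemma~\ref{lem: step} applies with \((y,y^+,z)=(x^k,x^{k+1},x^\star)\), \(\xi=\alpha\eta^k\) and \(q=0\). Inserting \eqref{eqn: values} in \eqref{eqn: step} gives \eqref{eqn: energy}.
\end{proof}

The identity between \eqref{eqn: H} and \eqref{eqn: expanded} is the scaled form of the augmented Lagrangian \cite[\S3.1.1]{boyd2011}, centered at \(u^\star\) instead of the origin. It explains both step size restrictions: \(\alpha\leq\frac1\gamma\) makes the last term of \(H\) non-negative, and \(\alpha\leq\frac1{\beta+\lambda}\) permits a mirror descent step of size one on \(H\).

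It remains to sum \eqref{eqn: energy}. We begin with exact gradients.

\begin{theorem}[Noiseless gradient]\label{thm: noiseless}
Let Assumption~\ref{asp: basic} hold, and let \(\eta^k=0\) and \(0<\alpha^k\leq\min\{\frac1{\beta+\lambda},\frac1\gamma\}\) for all \(k\). Then \eqref{alg: RLC} satisfies
\[
\Delta(\overline{x}^K)\leq\frac{V(x^1,u^1)}{S_K}.
\]
\end{theorem}

\begin{proof}
By the convexity of \(\Delta\) and Lemma~\ref{lem: energy},
\begin{equation}\label{eqn: sum}
\textstyle S_K\Delta(\overline{x}^K)\leq\sum_{k=1}^K\alpha^k\Delta(x^{k+1})\leq V^1-V^{K+1},
\end{equation}
and \(V^{K+1}\geq0\).
\end{proof}

For \(\alpha^k\equiv\alpha\) we have \(S_K=\alpha K\), which gives \cite[Thm.~1]{yu2020}. The next statement is \cite[Thm.~2]{yu2020}.

\begin{theorem}[Noisy gradient]\label{thm: noisy}
Let Assumption~\ref{asp: basic} hold. Let the \(\eta^k\) be independent with \(\mathbb{E}[\eta^k]=0\) and \(\mathbb{E}[\norm{\eta^k}^2]\leq\sigma^2\), and let \(0<\alpha^k\leq\min\{\frac1{2(\beta+\lambda)},\frac1\gamma\}\) for all \(k\). Then \eqref{alg: RLC} satisfies
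\[
\mathbb{E}[\Delta(\overline{x}^K)]\leq\frac{V(x^1,u^1)+\sigma^2\sum_{k=1}^K(\alpha^k)^2}{S_K}.
\]
\end{theorem}

\begin{proof}
Suppose \(\mathbb{E}[V^k]<\infty\), as is true for \(k=1\). Then \(x^k\) is square integrable by \eqref{eqn: bounds}. It depends only on \(\eta^1,\ldots,\eta^{k-1}\), so the inner product in \eqref{eqn: energy} has mean zero, and
\[
\alpha^k\mathbb{E}[\Delta(x^{k+1})]+\mathbb{E}[V^{k+1}]\leq\mathbb{E}[V^k]+(\alpha^k)^2\sigma^2.
\]
Since \(\Delta\geq0\), we get \(\mathbb{E}[V^{k+1}]<\infty\), so by induction this inequality holds for every \(k\). Summing it over \(k\leq K\) and using the first inequality of \eqref{eqn: sum} gives the claim.
\end{proof}

\begin{remark}
The derivation of \eqref{eqn: sum} uses only the feasibility of \(x^\star\). We may therefore replace \((x^\star,u^\star)\) there by \((z,0)\) for any feasible \(z\), even if no optimal multiplier exists. For \(u^1=0\) we have \(u^{K+1}=S_KE_l^\top\overline{x}^K\), and so in the noiseless case
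\[
f(\overline{x}^K)-f(z)+\tfrac{S_K}{2}\norm{E_l^\top\overline{x}^K}^2\leq\frac{B_\psi(z,x^1)}{S_K}.
\]
This is the counterpart for \eqref{alg: RLC} of Malitsky's penalty estimate \cite[eq.~(23)]{malitsky2017}.
\end{remark}

\section{Distributed Composite Objective Optimization}\label{sec: composite}
Now let each node also hold a closed, proper, convex regularizer \(g_i\) on \(X_0\), and add \(g(x)=\sum_ig_i(x_i)\) to the objective of \eqref{opt: dist}. Following composite mirror descent \cite{duchi2010}, the method of \cite{yu2020} keeps the updates of \(w\) and \(u\), and replaces that of \(x\) by
\begin{equation}\label{alg: co-RLC}\tag{co-RLC}
x^{k+1}=\underset{x\in X}{\argmin}\ \alpha^k\big(\langle w^k,x\rangle+g(x)\big)+B_\psi(x,x^k).
\end{equation}
The same function \(H\) yields \cite[Thm.~3]{yu2020}.

\begin{theorem}[Composite objective]\label{thm: composite}
Let Assumption~\ref{asp: basic} hold with \(\ell(\cdot,u^\star)+g\) in place of \(\ell(\cdot,u^\star)\) in item 3. Then Theorems~\ref{thm: noiseless} and~\ref{thm: noisy} are valid for \eqref{alg: co-RLC} with the gap \(\Delta_g=\Delta+g-g(x^\star)\).
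\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem: energy} does not use the sign of \(\Delta\). Taking \(q=\alpha g\) there instead of \(q=0\) gives \eqref{eqn: energy} with \(\Delta_g\) in place of \(\Delta\). Apart from \eqref{eqn: energy}, the proofs of Theorems~\ref{thm: noiseless} and~\ref{thm: noisy} require of the gap only that it be convex and non-negative, and \(\Delta_g\) is both.
\end{proof}

\begin{remark}\label{rem: KKT}
The KKT condition assumed in \cite{yu2020} says that \(x^\star\) is feasible and \(\nabla f(x^\star)+E_lu^\star+v+\nu=0\), where \(v\) is a subgradient of \(g\) and \(\nu\) is normal to \(X\), both at \(x^\star\). It implies our hypothesis, since for \(x\in X\)
\begin{align*}
\Delta_g(x)&\geq\langle\nabla f(x^\star)+E_lu^\star+v,x-x^\star\rangle\\
&=-\langle\nu,x-x^\star\rangle\geq0.
\end{align*}
The smooth case is \(g=0\), \(v=0\).
\end{remark}

\section{Conclusion}\label{sec: conclusion}
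An iteration of the RLC method is one mirror descent step on the function \eqref{eqn: H}. Evaluating this function at the solution and at the new iterate turns the classical one-step inequality into the energy inequality of the circuit, and the three theorems of \cite{yu2020} follow by summation. The reduction relies on the symmetry of the Laplacian, which makes \(L_rx\) a gradient. It therefore does not address the extension to directed graphs proposed in \cite{yu2020}.

\end{document}
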